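# Sharp Approximation Thresholds for Convex Distributional Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional lifting replaces a discrete problem by a continuous problem over the parameters of a sampler. We determine how much solution quality is lost when the sampler does not depend on the instance and its expected objective must be globally optimized in polynomial time. For Max-Cut, the threshold is a constant $\alpha^\ast$ given by a Gaussian variational problem. It satisfies $0.762<\alpha^\ast\le 0.8$, strictly below the Goemans–Williamson ratio. Every smaller ratio is attained by a convex lift that stochastic gradient updates solve in polynomial time. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no such sampler attains a larger ratio, whether or not its lifted problem is convex. Under the same assumptions, we give an explicit threshold for every Boolean predicate applied with arbitrary negations. For Max-2SAT it equals the ratio of a random assignment. The hardness results also apply to truthful-in-expectation mechanisms.

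## 1 Introduction

Many methods for large discrete problems train a sampler instead of searching over individual solutions. Wei and Liang [1] unify these methods as *parametric distributional lifting* (PDL), which minimizes a discrepancy between a parameterized distribution and a reference measure concentrated on good solutions. One attraction of PDL is that the lifted problem can be made convex, so that stochastic gradient updates converge to its global optimum. Their Remark 3 cautions that this does not give polynomial running time, since the gradient variance may be exponential. This leaves a basic question: how good can a lift be if it really can be solved in polynomial time?

Several lines of work bear on this question. Caramanis et al. [2] construct samplers that have polynomially many parameters, benign landscapes, and near-optimal solutions in their range, but drawing from them may be intractable. Dughmi, Roughgarden, and Yan [3] introduce *convex rounding*, which optimizes the expected value of the rounded solution. They show that it attains the optimal ratio $1-1/e$ for auctions with coverage valuations. Dughmi and Vondrák [4] and Dobzinski and Vondrák [5] prove that optimizing over a fixed range of distributions, and truthfulness more generally, can be very costly for certain submodular problems. Without such requirements, the approximability of constraint satisfaction problems is settled under the Unique Games Conjecture [6–9], and the threshold for Max-Cut is $0.878\ldots$. To our knowledge, the corresponding thresholds for convex lifts were not known.

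We answer the question for lifts that are *oblivious*, meaning that the instance enters the objective but not the parameterization, and whose objective is the expected solution value. All hardness statements assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

First, we identify the threshold $\alpha^\ast\in(0.762,0.8]$ for Max-Cut (Theorem 1). Convex lifts approach it, and no oblivious lift that can be sampled and globally optimized in polynomial time exceeds it. Global solvability therefore has a price, and convexity adds nothing to that price. Second, we compute the threshold for every Boolean predicate with negations (Theorem 2). For Max-2SAT, Max-2AND, and Max-2LIN, no such lift has a better ratio than a uniformly random assignment. Third, the same thresholds govern mechanisms that are approximately truthful in expectation (Corollary 1).

The main new tool is a reduction that nests a Unique Games instance many times inside one long code. Ramsey's theorem then locates two depths at which the solver's outputs must be described by a *convex* Gaussian noise stability curve. A single layer of the reduction is the test of Khot, Kindler, Mossel, and O'Donnell [7], and we use the invariance principle of [8]. Our algorithm uses Gaussian rounding functions as in [10, 11], and its explicit version transforms a Gram matrix entrywise in the manner of Krivine [12].

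Section 2 defines the model. Section 3 treats Max-Cut, and Section 4 treats predicates with negations. Section 5 concludes, and all proofs are collected in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, and $x^S=\prod_{i\in S}x_i$. For $G:\{\pm1\}^n\to\mathbb R$ with Fourier expansion $G=\sum_S\hat G(S)x^S$, let
$$T_\gamma G=\sum_S\gamma^{|S|}\hat G(S)x^S,\qquad \mathrm{Stab}_\rho(G)=\sum_S\rho^{|S|}\hat G(S)^2,\qquad \mathrm{Inf}_i(G)=\sum_{S\ni i}\hat G(S)^2 .$$

## 2 Oblivious Distributional Lifting

An instance on $n$ variables is a vector $w\ge0$ of rational constraint weights, with $\|w\|_1\le1$ unless stated otherwise. Let $f_w(x)$ be the weight satisfied by $x\in\{\pm1\}^n$, and let $\mathrm{OPT}(w)=\max_x f_w(x)$. For Max-Cut, the constraints are $x_i\ne x_j$.

**Definition 1 (Oblivious Lift).** An *oblivious lift* is a family of distributions $\{\pi_\theta:\theta\in\Theta_n\}$ on $\{\pm1\}^n$ that depends only on $n$. Its lifted problem is
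$$F_w^\ast:=\sup_{\theta\in\Theta_n}F_w(\theta),\qquad F_w(\theta):=\mathbb E_{x\sim\pi_\theta}[f_w(x)]. \tag{1}$$

- It has *ratio* $\alpha$ if $F_w^\ast\ge\alpha\,\mathrm{OPT}(w)$ for all $w$.
- It is *convex* if $\Theta_n$ is convex and every $F_w$ is concave.
- It is *solvable* if, for every fixed $\varepsilon>0$, some randomized polynomial-time algorithm maps $w$ to a sample $X$ with $\mathbb E f_w(X)\ge F^\ast_w-\varepsilon$, whose law is within total variation distance $\varepsilon$ of a mixture of the $\pi_\theta$.

Problem (1) is the PDL problem for the cross-entropy discrepancy and the Boltzmann reference $\mathbb P_\tau\propto e^{f_w/\tau}$. The forward KL divergence adds $\tau$ times the entropy of $\pi_\theta$, which is at most $\varepsilon$ once $\tau\le\varepsilon/n$. Solvability places no restriction on the architecture or the optimizer. It includes nonconvex lifts whose landscape allows a near-global optimum to be found efficiently.

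Our hardness proofs use only one consequence of global optimality: the output on $w$ is as good, for $w$, as the output on any other input.

**Definition 2 (Consistency).** A ratio $\alpha$ is *consistently attainable* if, for every $J\ge1$ and $\varepsilon>0$, there are randomized polynomial-time algorithms $A_0,\dots,A_J$ such that, for all $l<J$ and all instances $w,w'$ on the same variables,
$$\mathbb E f_w(A_0(w))\ge\alpha\,\mathrm{OPT}(w)-\varepsilon, \tag{2}$$
$$\mathbb E f_w(A_{l+1}(w))\ge \mathbb E f_w(A_l(w'))-\varepsilon. \tag{3}$$

Allowing several algorithms lets us cover mechanisms with payments. Consider one agent with valuation $f_w$, where $w\ge0$ need not be normalized. A mechanism is *$\varepsilon$-truthful* if misreporting raises the agent's expected value minus expected payment by at most $\varepsilon\|w\|_1$. It has ratio $\alpha$ if truthful reporting gives expected value at least $\alpha\,\mathrm{OPT}(w)$.

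**Lemma 1.** *The ratio $\alpha$ is consistently attainable if either (i) some solvable oblivious lift has ratio $\alpha$, or (ii) for every $\varepsilon>0$, some polynomial-time $\varepsilon$-truthful mechanism has ratio $\alpha$.*

The scaling argument for (ii) follows the treatment of one-bidder mechanisms in [4, 5].

**Assumption 1.** The Unique Games Conjecture [13] holds, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

A proof of the conjecture has been announced in [14]. We keep it as a hypothesis.

## 3 The Threshold for Max-Cut

### 3.1 Convex Gaussian Kernels

For measurable $g:\mathbb R^m\to[-1,1]$, define the *Gaussian kernel*
$$k_g(\rho):=\mathbb E[g(Z)g(Z')],$$
where the $(Z_i,Z_i')$ are independent pairs of standard normal variables with correlation $\rho$. The Hermite expansion gives $k_g(\rho)=\sum_{i\ge0}a_i\rho^i$ with $a_i\ge0$ and $\sum_ia_i\le1$.

Power series with these two properties are continuous on $[-1,1]$, and they form a compact set under coefficientwise convergence. On this set, coefficientwise convergence is equivalent to pointwise convergence on $(-1,1)$. It also implies locally uniform convergence of all derivatives there.

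**Definition 3 (Threshold).** Let $\mathcal K$ be the coefficientwise closure of the convex hull of all Gaussian kernels, and let
$$\alpha^\ast:=\sup\Big\{\tfrac12\big(1-k(-1)\big)\;:\;k\in\mathcal K,\ k\text{ is convex on }[-1,1]\Big\}.$$

**Theorem 1.** *For Max-Cut, the following hold.*

*(i) For every $\alpha<\alpha^\ast$, there is a convex, solvable, oblivious lift with ratio $\alpha$. Projected stochastic gradient updates solve it to expected error $\varepsilon$ with $O_\alpha(n^4/\varepsilon^2)$ evaluations of $f_w$.*

*(ii) Under Assumption 1, no $\alpha>\alpha^\ast$ is consistently attainable. In particular, no solvable oblivious lift has ratio above $\alpha^\ast$.*

**Proposition 1.** *$0.762<\alpha^\ast\le0.8$.*

The lower bound comes from a simple lift. Let $\theta$ range over correlation matrices, and apply
$$Q(\rho):=(13\rho+\rho^2+\rho^4)/15$$
to each entry. The result is again a correlation matrix. Output the signs of a Gaussian vector with that covariance. The even powers in $Q$ make the resulting objective $\sum w_{ij}\arccos(Q(\theta_{ij}))/\pi$ concave.

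### 3.2 The Optimal Convex Lift

Fix $\beta\in(0,1)$ and a finite mixture $k=\sum_s\nu_sk_{g_s}$ with $g_s:\mathbb R^m\to[-1,1]$. For a correlation matrix $\theta$, put $\Sigma=\beta\theta+(1-\beta)I$. The distribution $\pi_\theta$ is generated as follows.

1. Draw $s\sim\nu$ and independent vectors $Z^1,\dots,Z^m\sim N(0,\Sigma)$.
2. Draw $X_1,\dots,X_n\in\{\pm1\}$ independently, with means $g_s(Z_i^1,\dots,Z_i^m)$.

Then $\mathbb E[X_iX_j]=k(\beta\theta_{ij})$ for $i\neq j$, so
$$F_w(\theta)=\tfrac12\sum_{i<j}w_{ij}\big(1-k(\beta\theta_{ij})\big). \tag{4}$$
This is concave whenever $k$ is convex on $[-\beta,\beta]$. We optimize it by the projected stochastic gradient template of [1], using the score of the latent Gaussian vectors:
$$\theta\leftarrow\mathrm{Proj}_{\Theta_n}(\theta+\eta\hat G),\qquad \hat G=f_w(X)\,\frac\beta2\sum_{h=1}^m\Big(\Sigma^{-1}Z^h(Z^h)^\top\Sigma^{-1}-\Sigma^{-1}\Big). \tag{5}$$

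### 3.3 Why No Other Lift Does Better

Two forces act on a solver. Consistency makes it at least as good as any mixture of its own outputs, which pushes its behavior toward convexity. Hardness prevents it from decoding a Unique Games instance, which makes its behavior Gaussian.

A single reduction does not show that one output has both properties, because mixing creates structure that the solver may exploit. We therefore iterate the reduction along a deep tree. Under noise, a bounded function is sensitive to the branching of the tree at only a few heights. Ramsey's theorem supplies many heights between which the solver's behavior barely changes. Together these facts yield one kernel that is both nearly Gaussian and nearly convex.

## 4 Predicates with Negations

Let $P:\{\pm1\}^r\to\{0,1\}$ be nonconstant. The constraints of $\mathrm{Max\text{-}CSP}(P)$ are $P(b\odot x_I)$, where $b\in\{\pm1\}^r$ and $I$ is an ordered tuple of $r$ distinct variables. Define
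$$\mathcal D(P):=\{d\ge2:\hat P(S)\ne0\text{ for some }|S|=d\},$$
$$\mu(P):=\max\{\mathbb E Y: Y\text{ is a random variable in }[-1,1],\ \mathbb EY^d=0\ \ \forall d\in\mathcal D(P)\},$$
$$\ell(P):=\max\Big\{0,\ \min_{x:P(x)=1}\sum_{i}\hat P(\{i\})x_i\Big\},\qquad \alpha(P):=\hat P(\emptyset)+\mu(P)\,\ell(P).$$

**Theorem 2.** *$\mathrm{Max\text{-}CSP}(P)$ has a convex, solvable, oblivious lift with ratio $\alpha(P)$. Under Assumption 1, no larger ratio is consistently attainable.*

The lift biases each variable by a common random multiple of its parameter. Biasing toward a solution of the linear part of the objective is an idea used by Hast [15].

If $\mathcal D(P)$ contains an even number, then $\mu(P)=0$, and the threshold is the ratio of a random assignment. Odd predicates can do better. For the majority of three bits, $\mathcal D=\{3\}$ and $\ell=1/4$. The inequality $3y-4y^3\le1$ on $[-1,1]$ gives $\mu\le1/3$, with equality when $Y$ equals $1/2$ with probability $8/9$ and $-1$ otherwise.

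| Problem | Random assignment | Solvable oblivious lifts | Known polynomial-time ratio |
|---|---|---|---|
| Max-Cut | $1/2$ | $\alpha^\ast\in(0.762,0.8]$ | $0.878$ [6] |
| Max-2LIN | $1/2$ | $1/2$ | $0.878$ [6] |
| Max-2SAT | $3/4$ | $3/4$ | $0.940$ [16] |
| Max-2AND | $1/4$ | $1/4$ | $0.874$ [16] |
| Max-3MAJ | $1/2$ | $7/12$ | $2/3$ [17] |

*Table 1: Thresholds under Assumption 1.*

**Corollary 1.** *Consider one agent whose valuation is a Max-Cut or $\mathrm{Max\text{-}CSP}(P)$ instance. For every ratio below the corresponding threshold and every $\varepsilon>0$, there is a polynomial-time $\varepsilon$-truthful mechanism with that ratio. Under Assumption 1, for every ratio above the threshold, there is an $\varepsilon>0$ for which no such mechanism exists.*

## 5 Conclusion

For the problems studied here, and under Assumption 1, convex lifts are as powerful as any oblivious lift that can be solved globally. For Max-Cut and the other problems in Table 1, they are strictly weaker than general algorithms. A sampler trained on expected value that reaches the Goemans–Williamson ratio in polynomial time must therefore use the instance in its parameterization or give up global optimality.

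Several questions remain. First, we characterize $\alpha^\ast$ exactly but locate it numerically only within $(0.762,0.8]$. Second, our results do not cover the reverse KL and reverse $\chi^2$ discrepancies of [1], whose objectives are not expected values. Third, the threshold remains unknown for other problems without negations, such as Max-DiCut.

## Appendix A. Mathematical Proofs

### A.1 Proof of Lemma 1

For (i), let every $A_l$ be the solver $A$ with error $\varepsilon/2$. Then (2) is immediate, and
$$\mathbb Ef_w(A(w))\ge F_w^\ast-\varepsilon/2\ge\mathbb Ef_w(A(w'))-\varepsilon .$$

For (ii), assume $\varepsilon\le1$. Let $A$ be an $(\varepsilon/2)$-truthful mechanism with expected payment $p$. Put $s=\lceil4/\varepsilon\rceil$ and $A_l(w)=A(s^lw)$, so (2) holds.

An agent with valuation $0$ gains nothing by misreporting, so $p(\cdot)\ge p(0)$. An agent with valuation $s^lw'$ may report $0$, so $p(s^lw')\le p(0)+2s^l$. An agent with valuation $s^{l+1}w$ may report $s^lw'$, so
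$$s^{l+1}\big[\mathbb Ef_w(A_{l+1}(w))-\mathbb Ef_w(A_l(w'))\big]\ge p(s^{l+1}w)-p(s^lw')-\tfrac\varepsilon2s^{l+1}\ge-2s^l-\tfrac\varepsilon2s^{l+1}.$$
Dividing by $s^{l+1}$ gives (3). ∎

### A.2 Proof of Proposition 1

*Lower bound.* Let $H_i$ be the orthonormal Hermite polynomials, and put $h=\sqrt{13/15}\,H_1+\sqrt{1/15}\,(H_2+H_4)$. Then $\mathbb Eh(Z)=0$ and $\mathbb E[h(Z)h(Z')]=Q(\rho)$. By the central limit theorem and Sheppard's formula, the kernels of $\mathrm{sign}\sum_{i\le m}h(z_i)$ converge on $(-1,1)$ to $k=\frac2\pi\arcsin Q$. Hence $k\in\mathcal K$.

Nonnegative coefficients make $k$ convex on $[0,1]$. For $t\in[0,1]$, write $k(-t)=-\frac2\pi u(t)$, where
$$\sin u(t)=\psi(t):=(13t-t^2-t^4)/15 .$$
Let $a=13/15$. Then $\psi'>0$, $0\le \psi\le at$, $u'(0)=a$, and
$$u''\cos u=\psi''+\psi\,(u')^2 .$$
In particular $u''(0)<0$. If $t>0$ were the first zero of $u''$, then $0<u'(t)\le a$, and
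$$0\le-\frac{2+12t^2}{15}+a^3t\le\Big(a^3-\frac{\sqrt{96}}{15}\Big)t<0,$$
because $a^3<0.651$ and $\sqrt{96}/15>0.653$. So $u$ is concave and $k$ is convex. Finally,
$$\tfrac12(1-k(-1))=\tfrac12+\tfrac1\pi\arcsin\tfrac{11}{15}>0.762 .$$

*Upper bound.* Split $g$ into its odd and even parts, which satisfy $|g_o|+|g_e|\le1$. Put $u=1-\mathbb E|g_o|$. Then
$$-k_g(-1)=\mathbb E[g_o^2-g_e^2]\ge\mathbb E[2|g_o|-1]=1-2u .$$
The linear coefficient of $k_g$ is $a_1=\|\mathbb E[g_o(Z)Z]\|^2$. Choose $b$ with $\mathbb P(|Z_1|\le b)=u$, so that $b\ge u\sqrt{\pi/2}$. Since $|g_o|\le1$ has mean $1-u$,
$$a_1\le\big(\mathbb E\big[|Z_1|\,\mathbb I(|Z_1|>b)\big]\big)^2=\tfrac2\pi e^{-b^2}\le\phi(u):=\tfrac2\pi e^{-\pi u^2/2}.$$

We claim that $\phi(u)\le0.675-0.375u$ on $[0,1]$. On $[0,\pi^{-1/2}]$, the function $\phi$ is concave. Its tangent at $0.2$, where $\phi=0.5978\ldots$ and $\phi'=-0.3756\ldots$, lies below the claimed line. On $[\pi^{-1/2},1]$, it is convex, and $\phi(1)<0.3$. This proves the claim, and therefore
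$$a_1\le0.4875-0.1875\,k_g(-1). \tag{6}$$

For $\beta<1$, the function $k_g(\beta^2\rho)$ is the kernel of the Ornstein–Uhlenbeck smoothing of $g$. Apply (6) to it, pass to mixtures and limits, and let $\beta\to1$. This extends (6) to all $k\in\mathcal K$. If $k$ is convex, its tangent at $0$ gives $-k(-1)\le a_1$. Together with (6), this yields $-k(-1)\le0.6$. ∎

### A.3 Proof of Theorem 1(i)

Choose a convex $k\in\mathcal K$ and a rational $\beta<1$ with $\frac12(1-k(-\beta))>\alpha$. Mix in a small weight of the kernel of $\cos z$, which is $e^{-1}\cosh\rho$. We may then assume that $k''>0$ on $[-\beta,\beta]$.

Both strict inequalities are open conditions under coefficientwise convergence. They therefore hold for a finite rational mixture of Gaussian kernels. By $L^2$ approximation, we may take each $g_s$ to be a step function with finitely many rational parameters.

The lift of Section 3.2 is then convex by (4). At $\theta=xx^\top$, every edge cut by $x$ is cut with probability greater than $\alpha$. So the lift has ratio $\alpha$.

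The estimator $\hat G$ in (5) is $f_w(X)$ times the score of $(Z^1,\dots,Z^m)$, so it is unbiased. We have $|f_w|\le1$ and $\|\Sigma^{-1}\|\le1/(1-\beta)$. Also $\mathbb E\|YY^\top-I\|_F^2=n^2+n$ for a standard Gaussian vector $Y$. Hence
$$\mathbb E\|\hat G\|_F^2\le mn^2/(1-\beta)^2 .$$
The diameter of $\Theta_n$ is at most $2n$.

For a concave objective on a convex set of diameter $\Delta$, with unbiased gradients of second moment at most $M^2$, the average of $T$ projected iterates with step $\Delta/(M\sqrt T)$ has expected gap at most $\Delta M/\sqrt T$ [18]. So $T=O_\alpha(n^4/\varepsilon^2)$ suffices. The projections and Gaussian draws can be performed to inverse-polynomial accuracy in polynomial time. ∎

### A.4 Proof of Theorem 1(ii)

We use two published results.

- **Hypercontractivity** [19, Chapter 9]. For $\gamma\in(0,1)$ and $q=1+\gamma^{-2}$, every $G:\{\pm1\}^n\to\mathbb R$ satisfies $\|T_\gamma G\|_q\le\|G\|_2$.
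- **Invariance** [8, Section 3]. For $\beta\in(0,1)$ and $\zeta>0$, there is $\eta>0$ with the following property. If $G:\{\pm1\}^n\to[-1,1]$ has all influences at most $\eta$, then the multilinear polynomial $T_\beta G$, evaluated at a standard Gaussian vector, is within $L^2$ distance $\zeta$ of its truncation to $[-1,1]$.

A *unique game* is a bipartite graph on $U\cup V$ in which each edge $(u,v)$ carries a permutation $\sigma$ of $[R]$. A labeling $L$ satisfies the edge if $\sigma(L(u))=L(v)$. The *value* of the game is the largest fraction of edges that can be satisfied. The conjecture states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

Suppose that some $\alpha>\alpha^\ast$ is consistently attainable. We solve this gap problem in randomized polynomial time.

**Step 1: Constants.** Fix a rational $\gamma\in(0,1)$ with
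$$\alpha_1:=\alpha(1+\gamma^4)/2>\alpha^\ast .$$
Put $C=1/(1-\gamma^2)$, so that $i\gamma^{2i}\le C$ for all $i\ge0$. Let $\mathcal B$ be the set of power series with $a_i\ge0$ and $\sum_i a_i\gamma^{-4i}\le1$. It is compact in the supremum norm on $[-1,1]$.

There is a $\kappa=1/M$, with $M$ an integer and $\Gamma=\{-1,-1+\kappa,\dots,1\}$, such that no $k\in\mathcal B$ satisfies all of the following:

(a) $\|k-k'\|_\infty\le\kappa$ for some $k'\in\mathcal K$;

(b) $k(\frac{a+b}2)\le\frac12(k(a)+k(b))+3\kappa$ for all $a,b\in\Gamma$;

(c) $\frac12(1-k(-1))\ge\alpha_1-\kappa$.

Otherwise, a subsequence as $M\to\infty$ would converge uniformly to a convex member of $\mathcal K$ with $\frac12(1-k(-1))\ge\alpha_1>\alpha^\ast$.

Let $m_0=\lceil2C/\kappa\rceil$. By Ramsey's theorem, choose $J$ so that every coloring of the pairs in $\{0,\dots,J\}$ with $(2M+1)^{2M+1}$ colors has a monochromatic set of size $m_0+2$. Put $\varepsilon=\kappa/(20J)$, and take $A_0,\dots,A_J$ from Definition 2. Finally, choose $\delta\le\varepsilon$ small enough for Lemma 2 below, and take the corresponding $R$.

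**Step 2: Nested graphs.** Let $\mathcal T$ be the set of *types* $t=(j,j',a,b)$ with $0\le j\le j'\le J$ and $a,b\in\Gamma$.

For $0\le l\le J$, regard $[R]^l$ as the leaves of a tree whose nodes of height $j$ are the prefixes of length $l-j$. A *multiplier* $\xi\in\{\pm1\}^{[R]^l}$ of type $t$ is generated by the following independent choices.

1. Each node of height $\min(j',l)$ picks $a$ or $b$ with equal probability.
2. Each node of height $\min(j,l)$ picks a sign whose mean is the number picked at or above it.
3. Each leaf multiplies the sign picked at or above it by a sign of mean $\gamma^4$.

The restriction of a level-$(l+1)$ multiplier to the subtree of any child of the root is a level-$l$ multiplier of the same type.

Let $\mathcal V_l=U^l\times\{\pm1\}^{[R]^l}$. For each $h\in[l]$ independently, draw $v_h$ as the $V$-endpoint of a uniform edge of the game. Then draw two independent uniform edges at $v_h$, with other endpoints $u_h,u_h'$ and permutations $\sigma_h,\sigma_h'$. Let $\sigma=\sigma_l\times\dots\times\sigma_1$ and $\sigma'=\sigma'_l\times\dots\times\sigma'_1$ act on the leaves. Draw a uniform $z\in\{\pm1\}^{[R]^l}$ and a multiplier $\xi$ of type $t$, and form the pair
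$$\big((u,\ z\circ\sigma),\ (u',\ (z\odot\xi)\circ\sigma')\big)\in\mathcal V_l^2. \tag{7}$$

To make room for copying one level into another, let $\mathcal W_{J+1}=[\lceil1/\varepsilon\rceil]$ and $\mathcal W_l=\mathcal V_l\times\mathcal W_{l+1}$. A *level-$l$ edge of type $t$* is the pair (7), with an independent uniform element of $\mathcal W_{l+1}$ appended to each endpoint. For a distribution $\lambda$ on $\mathcal T$, let $w^{l,\lambda}$ be the law of a level-$l$ edge of type $t\sim\lambda$. Loops are never cut and are omitted from solver inputs.

Put $n=|\mathcal W_0|$. As $R$ and $J$ are constants, these graphs can be constructed in polynomial time for rational $\lambda$.

**Step 3: The test.** Let $\Lambda$ be a finite rational $\varepsilon$-net, in $\ell_1$, of the distributions on $\mathcal T$, containing all point masses. For $\lambda\in\Lambda$, draw a uniform injection $\iota:\mathcal W_l\to[n]$. Run $A_l$ on the image $\iota_\ast w^{l,\lambda}$, and pull the output back to a random cut of $\mathcal W_l$. Let $y^{l,\lambda}(t)$ be the probability that it cuts an independent level-$l$ edge of type $t$.

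Estimate all these numbers to within $\varepsilon$ by sampling, with success probability $0.99$. Accept if the estimates satisfy
$$\langle\lambda,\ y^{l+1,\lambda}-y^{l,\lambda'}\rangle\ge-7\varepsilon\qquad\text{for all }l<J\text{ and }\lambda,\lambda'\in\Lambda. \tag{8}$$

**Step 4: Games of value at least $1-\delta$ are accepted.** Let $L$ be a labeling that attains this value. Define $\mathrm{dec}:\mathcal W_{l+1}\to\mathcal V_l$ through the $\mathcal V_{l+1}$-coordinate, by
$$(u_{l+1},\dots,u_1,z)\mapsto\big(u_l,\dots,u_1,\ z(L(u_{l+1}),\cdot)\big).$$
Both edges at $v_{l+1}$ are satisfied with probability at least $1-2\delta$. In that case, both endpoints of (7) are restricted to the subtree of $L(v_{l+1})$. So $\mathrm{dec}$ maps a level-$(l+1)$ edge to a pair within total variation $2\delta$ of the level-$l$ pair (7) of the same type.

Let $\varrho$ be a uniform permutation of $\mathcal W_{l+1}$, and define the injection
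$$\varphi(\omega)=(\mathrm{dec}(\omega),\varrho(\omega))\in\mathcal W_l .$$
An edge is a loop with probability at most $\varepsilon$. Otherwise, $\varrho$ sends its endpoints to a uniform pair of distinct elements, which is within total variation $\varepsilon$ of an independent pair. Hence $\mathbb E_\varrho[\varphi_\ast w^{l+1,\lambda}]$ is within total variation $2\delta+2\varepsilon\le4\varepsilon$ of $w^{l,\lambda}$.

Let $\iota:\mathcal W_l\to[n]$ be a uniform injection. Then $\iota\circ\varphi$ is a uniform injection of $\mathcal W_{l+1}$. Apply (3) with $w=(\iota\circ\varphi)_\ast w^{l+1,\lambda}$ and $w'=\iota_\ast w^{l,\lambda'}$, and average. Since $A_l(w')$ is independent of $\varrho$,
$$\langle\lambda,y^{l+1,\lambda}\rangle\ge\langle\lambda,y^{l,\lambda'}\rangle-5\varepsilon .$$
So (8) holds whenever the estimates are accurate.

**Step 5: The kernels of a random cut.** Fix any random cut of $\mathcal W_l$, and let $y(t)$ be its probability of cutting an edge of type $t$. Average the cut over the $\mathcal W_{l+1}$-coordinate to obtain a random function $g:\mathcal V_l\to[-1,1]$. For $v=(v_l,\dots,v_1)$, put
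$$g_v(z)=\mathbb E[g(u,z\circ\sigma)\mid g,v],\qquad W(S)=\mathbb E_{g,v}\big[\hat g_v(S)^2\big],$$
so that $\sum_SW(S)\le1$. The two endpoints of an edge are independent given $(v,z,\xi)$. Therefore
$$1-2y(t)=\mathbb E[g_v(z)g_v(z\odot\xi)]=\sum_SW(S)\,\mathbb E[\xi^S]. \tag{9}$$

For a set $S$ of leaves, let $O_j(S)$ be the set of height-$j$ nodes whose subtree contains an odd number of leaves of $S$. If $j\le j'\le l$, then
$$\mathbb E[\xi^S]=\gamma^{4|S|}\prod_{p\text{ of height }j'}\tfrac12\big(a^{o(p)}+b^{o(p)}\big), \tag{10}$$
where $o(p)$ counts the members of $O_j(S)$ in the subtree of $p$, and $0^0=1$. Define
$$k_j(\rho):=\sum_SW(S)\,\gamma^{4|S|}\rho^{|O_j(S)|}.$$
Since $|O_j(S)|\le|S|$, we have $k_j\in\mathcal B$.

**Lemma 2.** *There is $\delta_0>0$, depending only on $\gamma$ and $\kappa$, such that if the game has value at most $\delta\le\delta_0$, then $k_j$ satisfies (a) for every random cut of $\mathcal W_l$ and every $j<l$.*

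*Proof.* For a child $c\in[R]$ of the root and a function $F:\{\pm1\}^{[R]^l}\to[-1,1]$, let
$$I_c(F)=\sum_{S\text{ meets the subtree of }c}\gamma^{2|S|}\hat F(S)^2 .$$
This is convex in $F$. It is at most $1$, and $\sum_cI_c(F)\le C$.

We first show that these quantities are small. Fix $g$ and $v_{l-1},\dots,v_1$. For $u\in U$, define
$$F_u(z)=\mathbb E\,g\big(u,u_{l-1},\dots,u_1,\ z\circ(\mathrm{id}\times\sigma_{l-1}\times\dots\times\sigma_1)\big).$$
Then $g_v(z)=\mathbb E[F_{u_l}(z\circ(\sigma_l\times\mathrm{id}))\mid v_l]$. By convexity,
$$I_c(g_v)\le\mathbb E\big[I_{\sigma_l^{-1}(c)}(F_{u_l})\mid v_l\big].$$
Label the vertices independently, giving $v_l$ the label $c$ with probability at least $I_c(g_v)/C$, and giving $u$ the label $c$ with probability at least $I_c(F_u)/C$. The expected fraction of satisfied edges is at least $C^{-2}\,\mathbb E_{v_l}\sum_cI_c(g_v)^2$. Hence
$$\mathbb E_{g,v}\max_cI_c(g_v)^2\le C^2\delta. \tag{11}$$

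Next, let $s$ assign a sign to each node of height $j$, and extend it to the leaves. For uniform $z$, define the random function
$$G(s)=(T_{\gamma^2}g_v)(z\odot s)\in[-1,1].$$
For each set $B$ of height-$j$ nodes,
$$\mathbb E_z\hat G(B)^2=\sum_{S:O_j(S)=B}\gamma^{4|S|}\hat g_v(S)^2 .$$
Thus $k_j(\rho)=\mathbb E\,\mathrm{Stab}_\rho(G)$.

Let $\Pi_p$ be the projection onto the characters $S$ with $p\in O_j(S)$. Then $\mathrm{Inf}_p(G)=\mathbb E_s[(\Pi_pT_{\gamma^2}g_v)(z\odot s)^2]$. With $q=1+\gamma^{-2}>2$, Jensen's inequality and hypercontractivity give
$$\mathbb E_z\,\mathrm{Inf}_p(G)^{q/2}\le\|T_\gamma\Pi_pT_\gamma g_v\|_q^q\le b_p^{q/2},\qquad b_p:=\|\Pi_pT_\gamma g_v\|_2^2 .$$
We have $\sum_pb_p\le C$. Since $j<l$, each $p$ lies in the subtree of a child of the root, so $b_p\le\max_cI_c(g_v)$. Therefore
$$\mathbb E_z\max_p\mathrm{Inf}_p(G)^{q/2}\le C\max_cI_c(g_v)^{q/2-1}.$$
By (11), $\max_p\mathrm{Inf}_p(G)\to0$ in probability as $\delta\to0$, at a rate depending only on $\gamma$.

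Choose $\beta<1$ with $2C(1-\beta)\le\kappa/3$. Since $k_j\in\mathcal B$,
$$\|k_j-k_j(\beta^2\,\cdot)\|_\infty\le\sup_i\gamma^{4i}(1-\beta^{2i})\le\kappa/3 .$$
Take $\eta$ from the invariance principle with $\zeta=\kappa/6$. For small $\delta$, all influences of $G$ are at most $\eta$ except with probability $\kappa/3$.

The Gaussian noise stability of the polynomial $T_\beta G$ at $\rho$ is $\mathrm{Stab}_{\beta^2\rho}(G)$. When the influences are small, it is within $2\zeta=\kappa/3$ of the Gaussian kernel of the truncation, uniformly in $\rho$. In the exceptional case, use the zero kernel, at a cost of at most $1$. Averaging these kernels gives $k'\in\mathcal K$ with $\|k_j-k'\|_\infty\le\kappa$. ∎

**Step 6: Games of value at most $\delta$ are rejected.** Suppose that the estimates are accurate and (8) holds. Let $Y_l=\mathrm{conv}\{y^{l,\lambda}:\lambda\in\Lambda\}$. Every point of $Y_l$ is realized by a random cut of $\mathcal W_l$.

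For each $y\in Y_l$ and each distribution $\lambda$ on $\mathcal T$, the nearest point of the net gives a $y'\in Y_{l+1}$ with $\langle\lambda,y'-y\rangle\ge-10\varepsilon$. By the minimax theorem, a single $y'\in Y_{l+1}$ satisfies $y'\ge y-10\varepsilon$ in every coordinate.

At level $0$, all types $(j,j,-1,-1)$ give the same graph. The cut given by the $\mathcal V_0$-coordinate has value $(1+\gamma^4)/2$ in that graph. By (2), some $y^0\in Y_0$ has $y^0(j,j,-1,-1)\ge\alpha_1-\varepsilon$ for all $j$. Starting from it, we obtain points $y^l\in Y_l$ with
$$y^{l}\ge y^{l'}-\kappa/2\qquad\text{whenever }l'\le l. \tag{12}$$

Fix a random cut realizing each $y^l$, and let $W^l$ and $k_j^l$ be as in Step 5. Color each pair $j<l$ by the vector $(\lfloor k_j^l(a)/\kappa\rfloor)_{a\in\Gamma}$. Take a monochromatic set $j_0<\dots<j_{m_0}<l$.

Let $N_j(S)$ be the number of height-$j$ nodes whose subtree meets $S$. It is non-increasing in $j$ and at most $|S|$. Hence $N_{j_i}(S)\ne N_{j_{i+1}}(S)$ for at most $|S|$ indices $i$. Since $\sum_SW^l(S)\gamma^{4|S|}|S|\le C$, some consecutive pair $(j,j')=(j_i,j_{i+1})$ satisfies
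$$\sum_{S:\,N_j(S)\ne N_{j'}(S)}W^l(S)\,\gamma^{4|S|}\le C/m_0\le\kappa/2. \tag{13}$$

Fix $a,b\in\Gamma$, and let $t=(j,j',a,b)$. If $N_j(S)=N_{j'}(S)$, then every $o(p)$ in (10) is at most $1$, so
$$\mathbb E[\xi^S]=\gamma^{4|S|}\Big(\frac{a+b}2\Big)^{|O_j(S)|}.$$
For other $S$, the two sides differ by at most $2\gamma^{4|S|}$. Consequently,
$$\begin{aligned}
k^l_j\big(\tfrac{a+b}2\big)&\le1-2y^l(t)+\kappa &&\text{by (9) and (13)}\\
&\le1-2y^{j'}(t)+2\kappa &&\text{by (12)}\\
&=\tfrac12\big(k_j^{j'}(a)+k_j^{j'}(b)\big)+2\kappa &&\text{by (9) and (10) at level }j'\\
&\le\tfrac12\big(k_j^{l}(a)+k_j^{l}(b)\big)+3\kappa .
\end{aligned}$$
The equality holds because the root is the only node of height $j'$ at level $j'$. The last step holds because the pairs $(j,j')$ and $(j,l)$ have the same color.

So $k_j^l$ satisfies (b). It satisfies (a) by Lemma 2. By (9), (10), and (12),
$$\tfrac12(1-k_j^l(-1))=y^l(j,j,-1,-1)\ge\alpha_1-\varepsilon-\kappa/2\ge\alpha_1-\kappa ,$$
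so it also satisfies (c). This contradicts Step 1.

The test therefore solves the gap problem with probability at least $0.99$, contradicting Assumption 1. ∎

### A.5 Proof of Theorem 2

*The lift.* Take an optimal $Y$ in the definition of $\mu(P)$. By Carathéodory's theorem, it may be taken to have at most $r+1$ atoms. The optimal laws of this form are a semialgebraic set defined over $\mathbb Q$, so one of them has algebraic atoms and weights. It can be sampled to any accuracy in polynomial time.

For $\theta\in[-1,1]^n$, draw $Y$, and then draw independent signs $X_i$ with means $Y\theta_i$. All Fourier terms of degree at least two vanish in expectation, so
$$\mathbb E P(b\odot X_I)=\hat P(\emptyset)+\mu(P)\sum_i\hat P(\{i\})\,b_i\,\theta_{I_i}.$$
The lifted problem is linear over a box, hence convex and solvable. If $\ell(P)>0$, take $\theta$ to be an optimal assignment. Otherwise, take $\theta=0$. In both cases, each constraint satisfied by the optimal assignment is satisfied with probability at least $\alpha(P)$.

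*Hardness.* A $d$-XOR instance is a distribution over pairs $(B,e)$, where $B$ is a set of $d$ variables and $e=\pm1$. Write $\mathrm{adv}(x)=\mathbb E[e\,x^B]$. We use the following fact.

> For every $d\ge2$ and $\kappa>0$, there is $s_d>0$ such that it is NP-hard to distinguish $\max\mathrm{adv}\ge s_d$ from $\max\mathrm{adv}\le\kappa s_d/2$.

For $d\ge3$, this follows from Håstad's theorem [20], which gives the gap $1-\eta$ versus $\eta$ for every $\eta>0$. For $d=2$, it follows under the Unique Games Conjecture from Khot and O'Donnell [21], who give the Max-Cut gap $\frac12+\eta$ versus $\frac12+O(\eta/\log(1/\eta))$.

Suppose that $\alpha>\alpha(P)$ is consistently attainable, and take $A_0,A_1$ with an error $\varepsilon$ to be fixed below. Conjugate both algorithms by a uniform signed permutation of the variables. This preserves (2) and (3), and makes their output laws equivariant.

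There is a rational distribution $\nu$ on $P^{-1}(1)$ with
$$\mathbb E_{b\sim\nu}\sum_i\hat P(\{i\})b_i=\ell(P).$$
If the minimum in the definition of $\ell(P)$ is nonnegative, use a point mass at a minimizer. Otherwise, mix that point mass with the uniform distribution on $P^{-1}(1)$, under which the sum has mean $\sum_i\hat P(\{i\})^2/\hat P(\emptyset)\ge0$.

Let $w_0$ be the instance with $I$ uniform and $b\sim\nu$. The all-ones assignment satisfies all its constraints. The output $X=A_0(w_0)$ is exchangeable. Put $\bar X=\frac1n\sum_iX_i$ and $c_d=\mathbb E[X_1\cdots X_d]$, so that $c_d=\mathbb E\bar X^d+O(r^2/n)$ for $d\le r$. By (2),
$$\alpha-\varepsilon\le\hat P(\emptyset)+\ell(P)\,c_1+\sum_{|S|\ge2}\hat P(S)\,\mathbb E_\nu[b^S]\,c_{|S|}.$$

There is a $\kappa>0$, depending only on $P$ and $\alpha$, such that for all small $\varepsilon$ and large $n$, some $d\in\mathcal D(P)$ has $|\mathbb E\bar X^d|\ge2\kappa$. Otherwise, a weak limit of the laws of $\bar X$ would be feasible in the definition of $\mu(P)$, and the last display would give $\alpha\le\alpha(P)$. For this $d$ and large $n$, we have $|c_d|\ge\kappa$, and $c_d>0$ if $d$ is even.

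We now encode a $d$-XOR instance, for any $d\in\mathcal D(P)$, as an instance $w$. Fix $S_0$ with $|S_0|=d$ and $\hat P(S_0)\ne0$, so that $|\hat P(S_0)|\ge2^{-r}$. For each pair $(B,e)$, place $B$ in the positions $S_0$ and arbitrary distinct variables in the other positions. Choose $b$ uniformly subject to $b^{S_0}=e\cdot\mathrm{sign}\,\hat P(S_0)$. Then
$$f_w(x)=\hat P(\emptyset)+|\hat P(S_0)|\,\mathrm{adv}(x).$$

For any $x$, let $w_x$ be $w_0$ with its signs switched by $x$. By equivariance, $A_0(w_x)$ has the law of $x\odot X$. So (3), with $w'=w_x$, gives
$$\mathbb E\,\mathrm{adv}(A_1(w))\ge c_d\,\mathrm{adv}(x)-2^r\varepsilon\qquad\text{for every }x .$$
For the degree $d$ found above, take $x$ to be a maximizer of $\mathrm{adv}$, or its negative if $c_d<0$. The right side is then at least $\kappa\max\mathrm{adv}-2^r\varepsilon$.

Finally, choose $\varepsilon\le2^{-r-2}\kappa\min_ds_d$. Given a 3SAT formula, produce the gap instance for every $d\in\mathcal D(P)$, and pad all of them to a common large $n$. If the formula is satisfiable, then for some $d$ the expected advantage of $A_1$ is at least $3\kappa s_d/4$. If it is not, then for every $d$ the advantage is at most $\kappa s_d/2$. Sampling distinguishes the two cases, contradicting Assumption 1. ∎

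### A.6 Proof of Corollary 1

The negative statement follows from Lemma 1(ii) and Theorems 1 and 2.

For the positive statement, take a solvable oblivious lift whose ratio exceeds the desired one. Run its solver with error $\varepsilon'\le\varepsilon/2$ on $w/\|w\|_1$, using the zero instance if $w=0$, and charge nothing. By the proof of Lemma 1(i), this mechanism is $\varepsilon$-truthful. A random assignment shows that $\mathrm{OPT}(w)$ is at least a constant multiple of $\|w\|_1$. So for small $\varepsilon'$, the additive error is absorbed in the ratio. ∎
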